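\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\E}{\mathcal{E}}

\title{A Short Proof of Semi-Global Exponential Stability for a GPS/IMU Attitude and Gyro-Bias Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the velocity-aided attitude and gyro-bias observer of Berkane and Tayebi is semi-globally exponentially stable, under their observability and boundedness assumptions and with their order of tuning: first a large attitude gain, then a larger velocity gain. One quadratic form, written in the Rodrigues vector of the attitude error, gives both invariance and decay. The argument also works without projection of the bias estimate, for bounded initial bias errors. We further show that their hybrid observer, as printed, can jump forever. With a corrected reset and large gains, the same quadratic form gives global exponential decay in ordinary time.
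\end{abstract}

\section{Introduction}
Small autonomous vehicles usually infer their orientation from a gyroscope, a magnetometer and an accelerometer, packaged as an inertial measurement unit (IMU). Complementary filters \cite{Mahony} do this by comparing measured directions with known inertial ones. During a manoeuvre, the inertial vector sensed by the accelerometer is unknown. Velocity-aided observers \cite{Hua,Roberts} make up for it with the velocity supplied by a GPS receiver.

Berkane and Tayebi \cite{BT} added gyro-bias estimation to the observer of \cite{Roberts}. Their main result \cite[Theorem 1]{BT} is semi-global exponential stability, for bounded motion signals and reference vectors that stay uniformly non-collinear. The proof has two parts. A comparison of transient times keeps the attitude error away from $180^\circ$, and a Lyapunov analysis then gives decay.

We prove the same result (Theorem \ref{thm1}) with a single Lyapunov estimate. The first part disappears, and the second reduces to three scalar inequalities. No earlier stability result is invoked, and no a priori bound on the bias estimate is needed.

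The rest of the paper settles two points about the statements in \cite{BT}, and is not needed for the proof of Theorem \ref{thm1}. First, in both proofs the threshold for the velocity gain depends on the attitude gain, although the wording of \cite[Theorem 1]{BT} does not display this. Proposition \ref{prop} shows that this dependence can be removed for local stability, but not for convergence from the prescribed initial condition. Second, the global result \cite[Theorem 2]{BT} for a hybrid observer fails as printed. Section \ref{sec:hybrid} gives a counterexample and proves a corrected version.

\section{Background and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_1,e_2,e_3$ for the standard basis, and $[x]_\times y=x\times y$. If $Q\in SO(3)$ is the rotation by $\theta\in[0,\pi]$ about the unit vector $u$, then
\[
|Q|_I:=\tfrac12\sqrt{\mathrm{tr}(I-Q)}=\sin(\theta/2)=\tfrac12\|I-Q\|.
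\]
For $\theta<\pi$, the \emph{Rodrigues vector} of $Q$ is $x=\tan(\theta/2)u$; see \cite{Shuster}. The half-angle formulas give
\begin{equation}\label{rod}
|Q|_I^2=\frac{\|x\|^2}{1+\|x\|^2},\qquad
Q=I+2\,\frac{[x]_\times+[x]_\times^2}{1+\|x\|^2}.
\end{equation}
Hence $\|I-Q\|\le2\|x\|$ and, for all $y\in\mathbb R^3$,
\begin{equation}\label{triple}
x^\top(y\times Qy)=(x\times y)^\top Qy=\frac{2\|x\times y\|^2}{1+\|x\|^2}.
\end{equation}
Suppose that $\dot Q=Q[\omega]_\times-[\omega+w]_\times Q$. The unit quaternion $(q_0,q)$ of $Q$ then obeys $2\dot q_0=q^\top w$ and $2\dot q=-q_0w+q\times(2\omega+w)$. Since $x=q/q_0$,
\begin{equation}\label{kin}
2\dot x=2x\times\omega-Gw,\qquad G:=I-[x]_\times+xx^\top.
\end{equation}
The definition of $G$ shows that
\begin{equation}\label{G}
\begin{gathered}
x^\top G=(1+\|x\|^2)x^\top,\qquad y^\top Gy\ge\|y\|^2,\\
\|I-G\|\le\|x\|+\|x\|^2 .
\end{gathered}
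\end{equation}

\section{Problem Formulation}
The setting is that of \cite{BT}. The attitude $R\in SO(3)$ and the inertial velocity $v$ satisfy
\begin{equation}\label{model}
\dot R=R[\omega]_\times,\qquad \dot v=ge_3+r_a,
\end{equation}
where $ge_3$ is gravity and $r_a(t)$ is the unknown apparent acceleration. The sensors return
\[
v,\quad b_m=R^\top r_m,\quad b_a=R^\top r_a,\quad \omega_y=\omega+b_\omega .
\]
The magnetic field $r_m\neq0$ is a known constant, and the gyro bias $b_\omega$ is an unknown constant. The following hold for all $t\ge0$, with positive constants $c_0,\dots,c_5$.

\begin{assumption}\label{a1}
$\|r_m\times r_a\|\ge c_0\|r_m\|\|r_a\|$.
\end{assumption}
\begin{assumption}\label{a2}
$c_1\le\|r_a\|\le c_2$ and $\|\dot r_a\|\le c_3$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\omega\|\le c_4$ and $\|b_\omega\|\le c_5$.
\end{assumption}

Given estimates $\hat R,\hat b_\omega,\hat r_a$, the errors are
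\[
\tilde R=R\hat R^\top,\qquad \tilde b=b_\omega-\hat b_\omega,\qquad \tilde r=r_a-\hat r_a .
\]
The aim is an exponential bound on
\[
\E:=\big(|\tilde R|_I^2+\|\tilde b\|^2+\|\tilde r\|^2\big)^{1/2}.
\]

\section{Discussion of Previous Works}
The observer of \cite{BT} is
\begin{equation}\label{obs}
\left\{
\begin{aligned}
\dot{\hat v}&=ge_3+\hat Rb_a+k_v\sigma_v,\\
\dot{\hat R}&=\hat R[\omega_y-\hat b_\omega+k_R\sigma_R]_\times,\\
\dot{\hat b}_\omega&=\Proj(\hat b_\omega,-k_b\sigma_R),
\end{aligned}\right.
\end{equation}
with the correction terms of \cite{Roberts},
\begin{equation}\label{corr}
\begin{aligned}
\sigma_v&=v-\hat v+k_Rk_v^{-2}\hat R[\sigma_R]_\times b_a,\\
\sigma_R&=\rho_1\,b_m\times\hat R^\top r_m+\rho_2\,b_a\times\hat R^\top\hat r_a,\\
\hat r_a&=k_v(v-\hat v)+\hat Rb_a .
\end{aligned}
\end{equation}
All five gains are positive. The projection has the properties
\begin{itemize}
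\item[P1.] $\|\hat b_\omega(t)\|\le c_5$ for $t\ge0$;
\item[P2.] $(\hat b_\omega-b_\omega)^\top\Proj(\hat b_\omega,\mu)\le(\hat b_\omega-b_\omega)^\top\mu$;
\item[P3.] $\|\Proj(\hat b_\omega,\mu)\|\le\|\mu\|$.
\end{itemize}
As usual, $\Proj$ is understood to be regular enough for absolutely continuous solutions to exist locally, and differential inequalities hold almost everywhere.

The proof in \cite{BT} starts from P1. It bounds from above the time that $\tilde r$ needs to become small, and from below the time that $\tilde R$ needs to leave a given ball. It tunes the gains to order these two times, and then checks a sign on the boundary of the ball. With invariance established, it differentiates a Lyapunov function containing an attitude--bias cross term and tests five matrices for definiteness. The later position-aided analysis \cite{BT21}, which builds on \cite{BTM}, keeps this plan.

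For \emph{known} time-varying reference vectors, Grip et al.\ \cite{Grip} had proved semi-global stability using projection, and convergence from all attitudes using resets. Gamagedara, Lee and Chang \cite{GLC} dispense with projection in that setting, but their estimate of the region of attraction covers at most $90^\circ$ of attitude error. The almost-global result of \cite{vanGoor} concerns a different velocity-aided observer.

Our ingredients have precedents. The cross term, and the cancellation it produces, are adapted from \cite{BT}; a cross term of this kind is already in \cite{Grip}. Rodrigues vectors were used to solve the bias-free complementary filter in \cite{BT16} and to analyse stochastic filters in \cite{Hashim}. Fixing a sublevel set of a proper Lyapunov function before raising the gains is standard in semi-global stabilization \cite{TeelPraly}. What we add is a Lyapunov function for \eqref{obs} whose sublevel sets avoid $180^\circ$ errors uniformly in the large gains, so that invariance needs no separate proof.

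\section{The Velocity-Aided Observer With Gyro-Bias Estimation}
We fix $c_0,\dots,c_5$, $\|r_m\|$ and arbitrary $\rho_1,\rho_2,k_b>0$, and call these numbers the \emph{data}.

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3}, P2 and P3 hold. There are $\kappa,\gamma>0$, depending only on the data, with the following property. For every $\varepsilon_R\in(0,1)$ and $M>0$ there is $K$ such that, if
\begin{equation}\label{gains}
k_R\ge K,\qquad k_v\ge Kk_R,
\end{equation}
then every solution of \eqref{model}--\eqref{corr} with $|\tilde R(0)|_I\le\varepsilon_R$ and $\|\tilde b(0)\|,\|\tilde r(0)\|\le M$ satisfies
\begin{equation}\label{claim}
\E(t)\le\frac{\kappa}{\sqrt{1-\varepsilon_R^2}}\;e^{-\gamma t/k_R}\,\E(0),\qquad t\ge0 .
\end{equation}
\end{theorem}

Under P1 one has $\|\tilde b(0)\|\le2c_5$, so $M=\max\{2c_5,\|\tilde r(0)\|\}$ gives \cite[Theorem 1]{BT}. The plain integral law $\Proj(\hat b_\omega,\mu)=\mu$ satisfies P2 and P3 and is covered as well.

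\begin{proof}
\emph{Error dynamics.} Put $Q=\hat R^\top R$, which is conjugate to $\tilde R$, and $w=\tilde b+k_R\sigma_R$. Then $\dot{\hat R}=\hat R[\omega+w]_\times$, so the Rodrigues vector $x$ of $Q$ obeys \eqref{kin}. By \eqref{model}--\eqref{corr}, the two summands of $\hat r_a$ have derivatives
\begin{align*}
\tfrac{d}{dt}\,k_v(v-\hat v)&=k_v\tilde r-k_R\hat R[\sigma_R]_\times b_a,\\
\tfrac{d}{dt}\,\hat RR^\top r_a&=\tilde R^\top\dot r_a+\hat R[w]_\times b_a .
\end{align*}
Subtracting both from $\dot r_a$ gives
\begin{equation}\label{dr}
\dot{\tilde r}=-k_v\tilde r+(I-\tilde R^\top)\dot r_a-\hat R(\tilde b\times b_a).
\end{equation}
The correction term reads
\begin{equation}\label{sig}
\sigma_R=\rho_1b_m\times Qb_m+\rho_2b_a\times Qb_a-\rho_2b_a\times\hat R^\top\tilde r .
\end{equation}
For unit vectors $p,p'$, the largest eigenvalue of $pp^\top+p'p'^\top$ is $1+|p^\top p'|\le2-\frac12\|p\times p'\|^2$. Applied to the directions of $b_m$ and $b_a$, this gives
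\begin{equation}\label{lam}
\rho_1\|x\times b_m\|^2+\rho_2\|x\times b_a\|^2\ge\lambda\|x\|^2,
\end{equation}
where $\lambda:=\frac12c_0^2\min\{\rho_1\|r_m\|^2,\rho_2c_1^2\}$.

\emph{The Lyapunov function.} Let $z=(z_1,z_2,z_3)=(\|x\|,\|\tilde b\|,\|\tilde r\|)$ and
\begin{equation}\label{V}
V=\lambda z_1^2+W+\frac{z_3^2}{2},\qquad
W=\frac{z_2^2}{2k_b}+\frac{2}{k_R}\tilde b^\top x .
\end{equation}
Take $k_R\ge\max\{1,\sqrt{8k_b/\lambda}\}$. The cross term is then at most half of $\lambda z_1^2+z_2^2/(2k_b)$ in absolute value. Thus
\begin{equation}\label{sand}
a_1\|z\|^2\le V\le a_2\|z\|^2,
\end{equation}
with $a_1,a_2>0$ depending only on the data.

Fix any $N>0$ and suppose that $\|z\|\le N$. The letter $C$ denotes constants that depend on $N$ and the data, \emph{but not on $k_R$ or $k_v$}. We differentiate the three terms of $V$. By \eqref{triple}--\eqref{G}, \eqref{sig} and \eqref{lam},
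\begin{align}
\tfrac{d}{dt}z_1^2&=-(1+z_1^2)\,x^\top(\tilde b+k_R\sigma_R)\nonumber\\
&\le-2\lambda k_Rz_1^2+z_1z_2+Cz_1^2+Ck_Rz_1z_3,\label{A}
\end{align}
where we used $z_1^3z_2\le N^2z_1^2$. Properties P2 and P3 give $\tilde b^\top\dot{\tilde b}\le k_b\tilde b^\top\sigma_R$ and $\|\dot{\tilde b}\|\le k_b\|\sigma_R\|$, and \eqref{sig} gives $\|\sigma_R\|\le C(z_1+z_3)$. Hence, by \eqref{kin} and \eqref{G},
\begin{align}
\dot W&\le-\frac{\tilde b^\top G\tilde b}{k_R}+\tilde b^\top(I-G)\sigma_R
+\frac{2z_1}{k_R}\big(c_4z_2+k_b\|\sigma_R\|\big)\nonumber\\
&\le-\frac{z_2^2}{k_R}+\frac{Cz_1z_2}{k_R}
+C\Big(z_2+\frac1{k_R}\Big)z_1(z_1+z_3).\label{B}
\end{align}
Finally, \eqref{dr} gives
\begin{equation}\label{Cc}
\tfrac12\tfrac{d}{dt}z_3^2\le-k_vz_3^2+C(z_1+z_2)z_3 .
\end{equation}
Set $D=\lambda^2k_Rz_1^2+z_2^2/k_R+k_vz_3^2$. Then $\lambda z_1z_2\le D/2$ and
\[
z_1\le\lambda^{-1}\sqrt{D/k_R},\quad z_2\le\sqrt{k_RD},\quad z_3\le\sqrt{D/k_v}.
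\]
Adding $\lambda$ times \eqref{A} to \eqref{B} and \eqref{Cc}, we obtain
\begin{align*}
\dot V&\le-\frac D2+C\Big(z_1^2+\frac{z_1z_2}{k_R}+k_Rz_1z_3+z_2z_3\Big)\\
&\le-\Big(\frac12-\frac C{k_R}-C\sqrt{\frac{k_R}{k_v}}\Big)D .
\end{align*}
Under \eqref{gains}, with $K=K(N)\ge1$ large, the bracket is at least $1/4$ and $D\ge\min\{\lambda^2,1\}\|z\|^2/k_R$. With $\gamma=\min\{\lambda^2,1\}/(8a_2)$, it follows that
\begin{equation}\label{decay}
\dot V\le-\frac{2\gamma}{k_R}V\qquad\text{whenever }\|z\|\le N .
\end{equation}

\emph{Choice of $N$.} Let $\kappa=\sqrt{a_2/a_1}$. By \eqref{rod}, $\|z(0)\|\le\E(0)/\sqrt{1-\varepsilon_R^2}$, so
\[
N:=\kappa(1+2M)/\sqrt{1-\varepsilon_R^2}>\kappa\|z(0)\|.
\]
As long as $\|z\|\le N$, \eqref{sand} and \eqref{decay} give
\[
\|z(t)\|\le\kappa e^{-\gamma t/k_R}\|z(0)\|<N .
\]
Therefore $\|z\|$ never reaches $N$. The solution and its Rodrigues vector exist for all $t\ge0$, and \eqref{claim} follows from $\E\le\|z\|$.
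\end{proof}

The saving comes from using $\tan^2(\theta/2)$ where \cite{BT} uses $\sin^2(\theta/2)$. The latter is bounded, so a sublevel set that accommodates a large bias or acceleration error also contains $180^\circ$ errors. No sublevel set of \eqref{V} does.

Like \eqref{gains}, the conditions derived in \cite{BT} make $k_v$ grow at least linearly with $k_R$. The next result describes what happens if the two thresholds are required to be independent.

\begin{proposition}\label{prop}
(i) Under Assumptions \ref{a1}--\ref{a3}, P2 and P3, there is $K_0$ such that the zero error is locally exponentially stable for all $k_R,k_v\ge K_0$.

(ii) There are a motion and a projection satisfying Assumptions \ref{a1}--\ref{a3} and P1--P3, and an initial error with $|\tilde R(0)|_I<1$, for which the following holds when $\rho_1=\rho_2=k_b=1$. Every quadrant $\{k_R,k_v>K_1\}$ contains gains such that $\E(t)\not\to0$.
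\end{proposition}

\begin{proof}
(i) For $k_R\ge m>\max\{1,2k_b\}$, the form $U=mz_1^2/k_R+k_RW+z_3^2/2$ is positive definite. On $\|z\|\le1/k_R$, inequalities \eqref{A}--\eqref{Cc} with $N=1$ and Young's inequality give
\[
\dot U\le-(2\lambda m-C)z_1^2-\tfrac12z_2^2-(k_v-Cm^2)z_3^2,
\]
with $C$ independent of $m$. Choose $m$ large, and then $K_0>\max\{m,Cm^2\}$. The resulting neighbourhood and stability constants are locally uniform in the gains.

(ii) Take $R\equiv I$, $r_m=e_1$, $r_a=e_2$ and $b_\omega=\hat b_\omega(0)=0$. Use the standard smooth projection \cite[Sec.~2]{BTM} with outer radius $c_5$. It is locally Lipschitz, satisfies P1--P3, and differs from $\mu$ by a multiple of $\hat b_\omega$. Identify $e_3^\perp$ with $\mathbb C$. The states where $\hat R$ is a rotation by $\theta\in\mathbb R$ about $e_3$, $\tilde b=\beta e_3$ and $\tilde r\in\mathbb C$ form an invariant set. There $|\beta|\le c_5$ and, with $\zeta=2+i\tilde r$,
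\[
\dot\theta=\beta+k_R\,\mathrm{Im}(e^{-i\theta}\zeta),\qquad
\dot\zeta=-k_v(\zeta-2)+i\beta e^{i\theta}.
\]
Start at $\theta=2\pi/3$ and $\zeta=2e^{-2\pi i/3}$. Suppose that $\E\to0$ throughout a quadrant; we may take $K_1\ge\max\{K_0,2c_5\}$. By (i) and continuous dependence, the limit $\theta(\infty)\in2\pi\mathbb Z$ is locally constant in the gains, hence constant. Under \eqref{gains}, the proof of Theorem \ref{thm1} shows that $\theta$ never reaches $\pm\pi$. So this constant is $0$.

Now take $k_R=25k_v$. By variation of constants, $\zeta$ stays within $c_5/k_v\le1/2$ of the segment $[\zeta(0),2]$. Hence $\mathrm{Re}(e^{i\pi/3}\zeta)\ge1/2$ and $|\dot\zeta|\le5k_v$. Thus $\phi=\arg\zeta$ remains in $(-\pi,\pi)$ and $|\dot\phi|\le10k_v$. Whenever $\theta-\phi$ equals its initial value $4\pi/3$,
\[
\dot\theta-\dot\phi\ge\tfrac{\sqrt3}{4}k_R-c_5-10k_v>0 .
\]
So $\theta\ge\phi+4\pi/3>\pi/3$ for all time, a contradiction.
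\end{proof}

\section{The Hybrid Velocity-Aided Observer}\label{sec:hybrid}
To handle all initial attitudes, \cite{BT} resets $\hat R$ when a measurable cost is large. Let $\tau_1(p,y)=p$, $\tau_2(p,y)=p\times y$ and $\tau_3(p,y)=p\times(p\times y)$. The cost is
\[
\Phi(\hat R,\hat r_a)=3-\sum_{l=1}^3
\frac{\tau_l(r_m,\hat r_a)^\top\hat R\,\tau_l(b_m,b_a)}{\|\tau_l(b_m,b_a)\|^2}.
\]
Fix $\delta\in(3,4)$ and an orthonormal basis $u_1,u_2,u_3$, and let $S_i=2u_iu_i^\top-I$. The observer follows \eqref{obs} when $\Phi\le\delta$. When $\Phi\ge\delta$, it may jump to the candidate $S_i\hat R$ of least cost, keeping $\hat v$ and $\hat b_\omega$. Solutions are indexed by time and jump count $(t,j)$, as in \cite{Goebel}.

Keeping $\hat v$ makes $\hat r_a$ jump with $\hat R$, which the proof of \cite[Theorem 2]{BT} does not account for. To see the effect, take $u_i=e_i$ and constant $R,r_a$ with
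\[
r_m=(1,1,0),\quad b_m=(1,0,1),\quad b_a=(4,0,3).
\]
Start from $\hat R=I$ and $k_v(v-\hat v)=(5,0,0)$. After any number of jumps, $\hat R=\mathrm{diag}(s_1,s_2,s_3)$ with $s_i=\pm1$ and $s_1s_2s_3=1$, and $\hat r_a=(4s_1+5,0,3s_3)$. Therefore
\[
\Phi=3-\tfrac12s_1+3s_1-\big(\tfrac52s_1-1\big)=4>\delta .
\]
Whatever the gains, this solution jumps forever at $t=0$, and $\|\hat Rb_m-r_m\|\ge1$ throughout.

We therefore keep $\hat r_a$ fixed instead of $\hat v$:
\begin{equation}\label{reset}
\begin{gathered}
\hat R^+=S_i\hat R,\qquad i\in\arg\min\nolimits_l\Phi(S_l\hat R,\hat r_a),\\
\hat v^+=\hat v+k_v^{-1}(\hat R^+-\hat R)b_a,\qquad \hat b_\omega^+=\hat b_\omega .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a3} and P1--P3 hold, and let $3<\delta<4$. There are $K,\kappa'$, depending only on the data and $\delta$, such that under \eqref{gains} every maximal solution of the hybrid observer with reset \eqref{reset} exists for all $t\ge0$, jumps finitely often, and satisfies
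\[
\E(t,j)\le\kappa'e^{-\gamma t/k_R}\,\E(0,0).
\]
\end{theorem}

The decay is in $t$; no uniform rate in $t+j$ is claimed. The comparison of $\Phi$ with the true error and the averaging over three half-turns are ideas from \cite{BT}. Both are rederived below.

\begin{proof}
The errors $\tilde b,\tilde r$ do not jump, and $\|\tilde b\|\le2c_5$. Equation \eqref{dr} holds for all attitudes, so with $c_a=2c_3+2c_2c_5$,
\begin{equation}\label{rb}
\|\tilde r(t)\|\le e^{-k_vt}\|\tilde r(0)\|+c_a/k_v .
\end{equation}
Since $S_1+S_2+S_3=-I$, the three candidate costs add up to $12-\Phi$. Each jump thus gives $\Phi^+\le4-\delta/3<\delta$. In particular $\Phi\le\delta$ at all hybrid times except possibly $(0,0)$. By \eqref{rb} and the assumptions, $\dot\Phi$ is bounded along each solution. Its jumps therefore cannot accumulate, and it exists for all $t\ge0$.

The vectors $\tau_l(b_m,b_a)=R^\top\tau_l(r_m,r_a)$ are orthogonal, so $\Phi(\hat R,r_a)=3-\mathrm{tr}(R^\top\hat R)=4|\tilde R|_I^2$. Replacing $r_a$ by $\hat r_a$ changes each of the terms $l=2,3$ by at most $\|\tilde r\|/(c_0c_1)$. Choose $\alpha>0$ with
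\[
\delta+\alpha<4,\qquad \Delta:=\delta/3-1-\alpha/2>0 .
\]
Put $\eta=\alpha c_0c_1/4$, take $k_v\ge c_a/\eta$, and let $T\ge0$ be the least time with $e^{-k_vT}\|\tilde r(0)\|\le\eta$. For $t\ge T$ we have $\|\tilde r\|\le2\eta$, hence
\[
\big|\Phi-4|\tilde R|_I^2\big|\le\alpha .
\]

This has two consequences for $t\ge T$. First, $\Phi\le\delta$ implies $|\tilde R|_I^2\le(\delta+\alpha)/4<1$, and so $\|z\|\le N$ for some $N$ depending only on the data and $\delta$. Thus \eqref{decay} holds during flows if $K$ is large. Second, each jump lowers $|\tilde R|_I^2$ by at least $\frac14[(\delta-\alpha)-(4-\delta/3+\alpha)]=\Delta$. A jump from a state with $\Phi\le\delta$ therefore lowers $z_1^2$ by at least $\Delta$, by \eqref{rod}, and
\[
V^+-V\le-\lambda\Delta+4N^2/k_R\le-\lambda\Delta/2
\]
for large $K$. A jump at $(0,0)$ when $T=0$ only lowers $\E$. Hence there are finitely many jumps and, writing $\E(T)$ for the first value of $\E$ at time $T$,
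\[
\E(t,j)\le\kappa\sqrt{1+N^2}\,e^{-\gamma(t-T)/k_R}\,\E(T),\qquad t\ge T.
\]
This settles the case $T=0$. If $T>0$, then $e^{-k_vt}\|\tilde r(0)\|\ge\eta$ on $[0,T]$, where \eqref{rb} gives
\[
\E(t,j)\le\Big(2+\frac{1+2c_5}{\eta}\Big)e^{-k_vt}\,\E(0,0).
\]
The last two bounds combine once $k_v\ge\gamma/k_R$.
\end{proof}

\section{Conclusion}
Under the assumptions of \cite{BT} and the tuning \eqref{gains}, semi-global exponential stability of the observer \eqref{obs} follows from the quadratic form \eqref{V} alone. Projection of the bias estimate is optional for this result. With projection and the corrected reset \eqref{reset}, the same form yields global exponential decay in ordinary time.

\end{document}
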